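# Sequential-in-time training on curved cones can diverge for exactly representable solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general error bounds for optimize-then-discretize (OtD) and discretize-then-optimize (DtO) schemes contain the residuals of the computed trajectory. This work shows that these residuals cannot be replaced by best-approximation errors. We assume that the parametrized functions form a cone that is a smooth, curved manifold near at least one point. We verify this for feed-forward networks of any width and depth with a linear output layer and activations such as tanh or GELU, for Gaussian mixtures, and for low-rank matrices. For each such parametrization and each compatible dissipative linear operator, we construct a smooth source term on a short time interval whose solution starts at zero and is exactly representable at all times. The implicit Euler DtO scheme, started from the exact initial value, has a unique global minimizer in every step, yet its error stays bounded below along a sequence of step sizes tending to zero. For a related source term, the OtD equation has two solutions in function space. We also show that the worst-case amplification of initial errors over $K$ DtO steps lies between $e^{cK}$ and $2^K$ for uniformly smooth problems with representable time-discrete solutions.

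## 1 Introduction

We recall the two types of sequential-in-time schemes, review what is known about their errors, and summarize our lower bounds.

### 1.1 Residuals versus best-approximation errors

Sequential-in-time methods advance a parametrized function, such as a neural network, through one training problem per time step. Zhang, Chen, Vanden-Eijnden, and Peherstorfer [1] divide them into OtD schemes, which project the right-hand side onto a tangent space, and DtO schemes, which minimize the residual of a time step over all parametrized functions. They prove a posteriori bounds for both. Their DtO bounds contain no tangent spaces, which suggests that an expressive parametrization and sufficient optimization are enough for accuracy.

An a priori version of these bounds would control the error by the step size, the initial error, and the distance of the solution from the parametrized set. At the very least, it would give convergence when the solution is smooth and exactly representable, the initial value is exact, and every training problem is solved globally. Linear parametrizations meet this requirement. We ask whether some choice of nonlinear architecture meets it too.

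### 1.2 Literature review of error bounds and counterexamples

The bounds of [1] have been extended to general $\zeta$-methods in [2]. Related estimates hold for regularized [3, 4] and inertial [5] dynamics. The authors of [3] point out that approximability of the solution alone is not sufficient, and they prove an a priori bound in terms of the tangent spaces at all nearby parametrized functions. The classical quasi-optimality results [6, 7] require bounded curvature near the solution. Curvature-independent bounds for low-rank integrators [8, 9] assume that the right-hand side is almost tangential.

The closest negative results that we know concern low-rank matrices. The tangential projection error need not be small; see [10, Remark 7.2] and the discussion in [11]. The work [11] gives examples in which the ranks of step-truncation methods must depend on the step size. It also derives an upper error bound that doubles in each step [11, Example 2.6]. In [12], a repeated cycle of steps disproves robust second-order convergence of a projector-splitting integrator. These results leave open whether the difficulty can be removed by changing the parametrization, for example by making a network wider or deeper.

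### 1.3 Summary of contributions

We consider linear dissipative equations with a source term on a short time interval, and DtO schemes based on the implicit Euler method. The parametrized set is assumed to be a *curved cone* in the sense of Section 2.2. This is a local smoothness and curvature condition together with the scale invariance that a linear output layer provides. Proposition 1 verifies it for standard analytic architectures. On every curved cone, the following hold.

1. **DtO schemes need not converge.** There is a single smooth problem with an exactly representable solution for which the error does not tend to zero along a rapidly decreasing sequence of step sizes. The initial value is exact and all minimizers are global and unique (Proposition 8).
2. **OtD dynamics need not be unique in function space.** For an explicit smooth source term, a second solution leaves the initial value zero alongside the exact one (Proposition 7).
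3. **The worst-case stability constant of DtO schemes is exponential in the number $K$ of steps.** When the time-discrete solution is representable, initial errors grow by at most $2^K$. They can grow by $e^{cK}$ for source terms whose derivatives are bounded independently of $K$ (Propositions 4 and 5).

All three results have the same cause. The curvature of a cone is inversely proportional to the distance from its vertex. If the solution changes shape at small amplitude and reverses that change at larger amplitude, the two effects on the error do not cancel. Scale invariance lets us repeat this loop at all amplitudes.

Net motion produced by closed loops is a classical idea in nonholonomic mechanics and averaging [13, 14]. We combine it with the Lyapunov–Perron method to follow the time-discrete scheme.

### 1.4 Outline of the paper

Section 2 introduces the setting and shows that standard parametrizations give curved cones. Section 3 derives a recursion for the error. Section 4 treats stability, and Section 5 non-uniqueness and divergence. Section 6 discusses the scope of the results, and Section 7 concludes.

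## 2 Nonlinear parametrizations and curved cones

We fix the problem class and the geometric assumption.

### 2.1 Setup

Let $H$ be a real Hilbert space with norm $\|\cdot\|$. Let $A:\mathcal U\subset H\to H$ be a closed linear operator with $\langle Ax,x\rangle\le0$, and equip $\mathcal U$ with the graph norm. Examples are the Dirichlet Laplacian on $L^2(\Omega)$ and $A=0$. We consider

$$\partial_tu=Au+g(t),\qquad 0<t\le T,\qquad u(0)=u_0. \tag{2.1}$$

Dissipativity implies that classical solutions are unique and that

$$\|x\|\le\|(I-hA)x\|,\qquad x\in\mathcal U,\ h\ge0. \tag{2.2}$$

### 2.2 Curved cones

Let $\mathcal M=\Phi(\Theta)\subset\mathcal U$ be the image of a parametrization $\Phi$. We call $\mathcal M$ a *cone* if $0\in\mathcal M$ and $\lambda\mathcal M=\mathcal M$ for all $\lambda>0$.

A point of $\mathcal M$ is *regular* if it has a relatively open neighborhood in $\mathcal M$ of the form $\psi(O)$. Here $O$ is open in a finite-dimensional space, and $\psi:O\to\mathcal U$ is a $C^\infty$ immersion and a homeomorphism onto its image. The topology on $\mathcal M$ is that of $H$.

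At a regular point $x$, let $P_x$ be the $H$-orthogonal projection onto the tangent space $T_x\mathcal M$. The second fundamental form $B_x$ is defined by

$$B_x(D\psi\,a,D\psi\,a')=(I-P_x)D^2\psi(a,a').$$

A *curved cone* is a cone with a regular point $w$ such that $B_w\ne0$. No regularity is required elsewhere, and $\mathcal M$ need not be closed. At every regular point of a cone,

$$x\in T_x\mathcal M, \tag{2.3}$$

which is the condition used for the norm stability results in [1].

### 2.3 OtD and DtO schemes

The OtD dynamics in function space are

$$\partial_t\hat u=P_{\hat u}\big(A\hat u+g(t)\big). \tag{2.4}$$

With step size $h$ and $t_k=kh$, the implicit Euler DtO scheme is

$$\hat u_{k+1}\in\operatorname*{arg\,min}_{x\in\mathcal M}\big\|(I-hA)x-\hat u_k-hg(t_{k+1})\big\|. \tag{2.5}$$

We call a DtO trajectory *uniquely determined* if each of its steps has exactly one global minimizer in $\mathcal M$. The parameter that represents the minimizer need not be unique.

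### 2.4 Standard parametrizations give curved cones

Regularity is more than a rank condition on $D\Phi$, because distant or unbounded parameters can produce functions close to a given one. For shallow tanh networks, a manifold theorem is proved in [15]. We need only one regular point, but for general architectures.

We use the following facts about sets and maps that are definable in an o-minimal structure on the real field [16].

- Dimension does not increase under projections, and it is at most the dimension of the base plus the largest dimension of a fiber. Definable subsets of $\mathbb R^n$ with empty interior have dimension less than $n$ and measure zero.
- The image of a definable $C^1$ map on an open set has dimension equal to the maximal rank of the derivative.
- A definable set of dimension $m$ is locally an $m$-dimensional $C^1$ submanifold outside a definable subset of smaller dimension.
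- Definable families of sets have finite VC dimension [17]. Their empirical frequencies under independent sampling therefore converge uniformly, in probability, to their probabilities [18].

**Proposition 1.** Let $\Theta\subset\mathbb R^p$ be open and connected, let $\Phi:\Theta\to\mathcal U$ be smooth, and let $m\le p$ be the maximal rank of $D\Phi$. Suppose that $\mathcal M=\Phi(\Theta)$ is a cone with $\dim\operatorname{span}\mathcal M>m$, and that one of the following holds.

(a) $H=L^2(\Omega)$ with $\Omega\subset\mathbb R^d$ open, and $\Phi(\theta)=\varphi\,N(\theta,\cdot)$. Here $\varphi\neq0$ almost everywhere, and $N:\Theta\times\mathbb R^d\to\mathbb R$ is real analytic and definable in an o-minimal structure.

(b) $H$ is finite dimensional, $\Theta=\mathbb R^p$, and $\Phi$ is polynomial.

Then $\mathcal M$ is a curved cone.

*Proof.* We first treat case (a).

*Step 1: sample points.* Fix a ball $X\subset\Omega$ and let $\ell=2p+1$. We use a dimension count as in Sontag [19]. Two distinct functions $N(\theta,\cdot)$ and $N(\theta',\cdot)$ are analytic, so they agree on a set of dimension at most $d-1$. The tuples in $X^\ell$ on which some distinct pair agrees therefore form a set of dimension at most $2p+\ell(d-1)<\ell d$. This set has measure zero.

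Draw $n\ge2\ell$ points $\boldsymbol x_1,\dots,\boldsymbol x_n$ independently and uniformly from $X$. For large $n$, the following two properties hold with positive probability, and we fix points that have both.

(i) For every $S\subset\{1,\dots,n\}$ with $|S|=\ell$, the vector $N_S(\theta)=(N(\theta,\boldsymbol x_i))_{i\in S}$ determines $\Phi(\theta)$.

(ii) Every set $\{\boldsymbol x\in X:|N(\theta,\boldsymbol x)-N(\theta',\boldsymbol x)|>\varepsilon\}$ of volume at most $|X|/4$ contains at most $n/2$ of the points.

*Step 2: openness of $N_S$.* Let $m_S$ be the maximal rank of $DN_S$. By analyticity it is attained on a dense open set, and every nonempty open subset of $\Theta$ has an image of dimension $m_S$. Hence, for $\theta$ in a dense open set $\Theta_S$, the rank is $m_S$ and $N_S(\Theta)$ is an $m_S$-dimensional $C^1$ manifold near $N_S(\theta)$. By the submersion theorem, $N_S$ maps neighborhoods of such a $\theta$ onto neighborhoods of $N_S(\theta)$ in $N_S(\Theta)$.

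*Step 3: openness of $\Phi$.* Let $\Theta_0$ be the nonempty open set of points in $\bigcap_S\Theta_S$ at which $D\Phi$ has rank $m$. Let $\theta\in\Theta_0$, and suppose that $\Phi(\theta_j)\to\Phi(\theta)$ in $H$ for some $\theta_j\in\Theta$.

Then $N(\theta_j,\cdot)\to N(\theta,\cdot)$ in measure on $X$. By (ii), there are $\varepsilon_j\to0$ such that the two functions differ by at most $\varepsilon_j$ at $\ell$ or more sample points. Along a subsequence, $N_S(\theta_j)\to N_S(\theta)$ for one fixed $S$. Step 2 gives $\theta_j'\to\theta$ with $N_S(\theta_j')=N_S(\theta_j)$, and (i) gives $\Phi(\theta'_j)=\Phi(\theta_j)$.

It follows that $\Phi:\Theta_0\to\mathcal M$ is an open map. By the constant rank theorem, $\Phi$ is locally a submersion followed by an injective immersion $\psi$ of an $m$-dimensional domain. Then $\psi$ is also open onto its image in $\mathcal M$, so all points of $\Phi(\Theta_0)$ are regular, with tangent space $\operatorname{range}D\Phi(\theta)$.

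*Step 4: curvature.* Suppose that $B_x=0$ on $\Phi(\Theta_0)$. Then $P_x$ is locally constant there, and (2.3) shows that $\Phi$ maps a nonempty open set into one $m$-dimensional subspace. All determinants $\det[N(\theta_i,\boldsymbol y_j)]_{i,j=0}^m$ then vanish for $\theta_i$ in this open set. By analyticity they vanish for all $\theta_i\in\Theta$. This gives $\dim\operatorname{span}\mathcal M\le m$, a contradiction.

In case (b), Step 2 applies to $\Phi$ itself and gives openness directly. The rest is unchanged, with coordinates in place of point values. ∎

Consider a fully connected network with at least one hidden layer, a linear output layer, and activation tanh, logistic, Gaussian, softplus, SiLU, or GELU. These activations are analytic and definable [20, 21]. Each has a finite limit at $-\infty$, so its iterated compositions are not polynomials. The network represents all dilates of such a composition in one coordinate, and these span an infinite-dimensional space.

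Proposition 1 therefore applies at every width and depth. For the heat equation on a smooth bounded domain, take $\varphi$ smooth up to the boundary, positive inside, and zero on the boundary. The proposition also covers the mixtures $\sum_i\beta_ie^{-(x-\alpha_i)^2}$ in $L^2(\mathbb R)$ considered in [1], and $n\times n$ matrices of rank at most $j$ for $1\le j<n$.

## 3 Error propagation on curved cones

From now on $\mathcal M$ is a curved cone and $w$ is a regular point with $B:=B_w\ne0$. We set

$$Z=T_w\mathcal M,\qquad F(z)=\|B(z,z)\|^2\quad(z\in Z).$$

Replacing $w$ by $\lambda w$ divides $B$ by $\lambda$, so we may assume

$$\max_{\|v\|=1}F(v)=2. \tag{3.1}$$

We fix a chart $\psi$ on a neighborhood of $0\in Z$ with $\psi(0)=w$ and $D\psi(0)a=a$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\mathcal M$, $A$, $\psi$, and fixed cutoff functions. In particular, they do not depend on $T$ or $h$.

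### 3.1 A single DtO step

Near $w$, global minimization reduces to a local problem. For $h=0$, the next statement is the familiar expansion of the nearest-point projection.

**Proposition 2.** There are $c_0>0$ and a neighborhood $V$ of $w$ in $\mathcal M$ such that, for $0\le h\le c_0$ and $\|b-w\|\le c_0$, the function $x\mapsto\|(I-hA)x-b\|$ has a unique minimizer $\Pi_h(b)$ over $\mathcal M$. It depends smoothly on $(h,b)$, and it is the only $x\in V$ with

$$(I-hA)x-b\ \perp\ (I-hA)T_x\mathcal M. \tag{3.2}$$

For $x\in\mathcal M$ and $\|x-w\|+\|q\|\le c_0$,

$$\Pi_h(x+q)=x+P_x(hAx+q)+O(h^2+\|q\|^2). \tag{3.3}$$

*Proof.* The function $\frac12\|(I-hA)\psi(a)-b\|^2$ is smooth in $(h,b,a)$. At $(0,w,0)$, its gradient in $a$ vanishes and its Hessian in $a$ is the identity. It is therefore strictly convex on a fixed ball $O$ around $0$ for all $(h,b)$ near $(0,w)$. The implicit function theorem gives a critical point in $O$ that depends smoothly on $(h,b)$. This is the only critical point in $O$ and the minimizer over $O$. Put $V=\psi(O)$.

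By regularity, there is $\delta>0$ with $\|x-w\|\ge\delta$ on $\mathcal M\setminus V$. For small $c_0$ we have $\|(I-hA)w-b\|<\delta/2$. Then (2.2) gives $\|(I-hA)x-b\|>\delta/2$ on $\mathcal M\setminus V$, so the minimizer is global.

Finally, $\Pi_0(x)=x$ with zero residual. Differentiating (3.2) at $(0,x)$ shows that the derivative of $\Pi$ in the direction $(h,q)$ is $P_x(hAx+q)$. Taylor's formula gives (3.3). ∎

Since $\mathcal M$ is a cone, the minimizer is also unique for data $\lambda b$ with $\lambda>0$, and $\Pi_h(\lambda b)=\lambda\Pi_h(b)$.

### 3.2 A recursion for the error

For a unit vector $v\in Z$, let $\gamma(s)=\psi(-sv)$. Let $E(s):Z\to T_{\gamma(s)}\mathcal M$ be parallel transport along $\gamma$. It is an isometry, and $E'(s)a=B_{\gamma(s)}(\gamma'(s),E(s)a)$ is normal to $\mathcal M$. Write

$$B^s(a,a')=B_{\gamma(s)}(E(s)a,E(s)a'),$$

so that $B^s=B+O(|s|)$.

Near $\gamma(s)$, the set $\mathcal M$ is a graph over its tangent space:

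$$\Psi(s,z)=\gamma(s)+E(s)z+R(s,z),\qquad R(s,z)\perp T_{\gamma(s)}\mathcal M .$$

By the implicit function theorem, $\Psi$ is a smooth $\mathcal U$-valued function of $(v,s,z)$ for small $s$ and $z$. Moreover,

$$R=\tfrac12B^s(z,z)+O(\|z\|^3),\qquad D_zR=B^s(z,\cdot)+O(\|z\|^2).$$

The map $\Psi(0,\cdot)$ does not depend on $v$. If $u=r\gamma(s)$ and $\hat u=r\Psi(s,z)$, then $\xi=rz$ is the tangential part of the error, and

$$\|\xi\|\le\|\hat u-u\|\le(1+C\|z\|)\|\xi\|. \tag{3.4}$$

Define the quadratic map $Q_v:Z\to Z$ by

$$\langle Q_v(z),a\rangle=\langle B(z,v),B(z,a)\rangle-\tfrac12\langle B(z,z),B(v,a)\rangle .$$

Direct calculation gives

$$Q_v(v)=\tfrac18\nabla F(v),\qquad\langle DQ_v(v)a',a\rangle=\langle B(v,v),B(a',a)\rangle. \tag{3.5}$$

**Proposition 3.** There is $c_1>0$ such that the following holds uniformly in $v$. Let $h\ge0$, $r,r_+>0$, $s,s_+\in\mathbb R$, $z\in Z$, and $q\in H$. Set

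$$\mu=h+|r_+/r-1|+|s_+-s|,$$

and assume $\mu+|s|+\|z\|+\|q\|/r\le c_1$. With $u=r\gamma(s)$, $u_+=r_+\gamma(s_+)$, and $\hat u=r\Psi(s,z)$, we have

$$\hat u_+:=\Pi_h\big(\hat u+(I-hA)u_+-u+q\big)=r_+\Psi(s_+,z_+),$$

where $z_+$ depends continuously on $z$ and

$$r_+z_+=rz+r(s_+-s)Q_v(z)+r\,O\big(\mu\|z\|^3+|s_+-s|\,|s|\,\|z\|^2+h\|z\|+\mu^2\big)+O(\|q\|). \tag{3.6}$$

*Proof.* By scaling, assume $r=1$. Proposition 2 shows that $\hat u_+$ exists, is close to $w$, and depends continuously on $z$. It therefore has the stated form, with $r_+z_+=E(s_+)^*(\hat u_+-u_+)$.

Write $\Delta r=r_+-1$, $\Delta s=s_+-s$, $P^\perp=I-P_{\hat u}$, and $e=\hat u-u=Ez+R$. Since $hA(\hat u-u_+)=O(h\|z\|+\mu^2)$, expansion (3.3) yields

$$r_+z_+=z+\Delta s\,E'^*e-E^*P^\perp(\Delta r\,\gamma+\Delta s\,\gamma')+O(h\|z\|+\mu^2+\|q\|), \tag{3.7}$$

where $E$, $\gamma$, and their derivatives are evaluated at $s$.

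Let $\|a\|\le C$. The vector $Ea+D_zR\,a$ is tangent at $\hat u$, the vector $D_zR\,a$ is normal at $\gamma$, and $P_{\hat u}=P_\gamma+O(\|z\|)$. Hence

$$P^\perp Ea=-B^s(z,a)+O(\|z\|^2).$$

By (2.3), $P^\perp\gamma=-P^\perp e=O(\|z\|^2)$. Using also $E^*\gamma'=-v+O(|s|)$, we obtain

$$\begin{aligned}
\langle P^\perp\gamma,Ea\rangle&=\langle P^\perp\gamma,P^\perp Ea\rangle=O(\|z\|^3),\\
-\langle P^\perp\gamma',Ea\rangle&=\langle B(z,v),B(z,a)\rangle+O(\|z\|^3+|s|\|z\|^2),\\
\langle e,E'a\rangle=\langle R,E'a\rangle&=-\tfrac12\langle B(z,z),B(v,a)\rangle+O(\|z\|^3+|s|\|z\|^2).
\end{aligned}$$

Inserting these into (3.7) proves (3.6). ∎

To leading order, (3.6) reads $d\xi=Q_v(\xi)\,ds/r$. The form $ds/r$ is not closed, so a loop of the solution in the $(r,s)$-plane changes the error.

## 4 Stability of DtO schemes

We compare DtO trajectories with the unconstrained implicit Euler iterates

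$$(I-hA)u_{k+1}=u_k+hg(t_{k+1}). \tag{4.1}$$

No time-discretization error enters this comparison.

### 4.1 An a priori upper bound

The upper bound follows from a standard doubling argument; compare [11, Example 2.6].

**Proposition 4.** Let $(u_k)$ satisfy (4.1), let $(\hat u_k)$ satisfy (2.5), and put $\varepsilon_k=\inf_{x\in\mathcal M}\|(I-hA)(x-u_k)\|$. Then

$$\|\hat u_K-u_K\|\le2^K\|\hat u_0-u_0\|+\sum_{k=1}^K2^{K-k}\varepsilon_k .$$

*Proof.* Let $e_k=\hat u_k-u_k$. The residual of $x$ in (2.5) is $(I-hA)(x-u_{k+1})-e_k$, so the minimal residual has norm at most $\varepsilon_{k+1}+\|e_k\|$. By (2.2), $\|e_{k+1}\|\le2\|e_k\|+\varepsilon_{k+1}$, and the claim follows by induction. ∎

### 4.2 Exponential growth occurs on every curved cone

Smoothness of the data cannot reduce the factor $2^K$ to a subexponential one.

**Proposition 5.** Let $\mathcal M$ be a curved cone. For every sufficiently small $T>0$, there are positive constants $c,K_0,C_0,C_1,\dots$ with the following property. For each $K\ge K_0$ and $h=T/K$, there is $g\in C^\infty([0,T];H)$ with $\sup_t\|g^{(j)}(t)\|\le C_j$ for all $j$, a solution $u_0,\dots,u_K\in\mathcal M$ of (4.1), and a uniquely determined DtO trajectory such that

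$$\|\hat u_0-u_0\|\le e^{-cK},\qquad\|\hat u_K-u_K\|\ge c .$$

All $u_k$ and $\hat u_k$ are regular points.

*Proof.* By Sard's theorem, the restriction of $F$ to the unit sphere of $Z$ has a regular value $F_0\in(0,2)$. Let

$$\mathcal D=\{v\in Z:\|v\|=1,\ F(v)\ge F_0\}.$$

Let $\beta>0$ be small, $T\le\beta^4$, and $n_0=\lceil\beta^{-6}\rceil$. We call a pair $(u,\hat u)$ *admissible* if

$$u=r_0w,\qquad\hat u=r_0\Psi(0,\beta^2v/r_0),\qquad r_0\in[\tfrac12,1],\quad v\in\mathcal D .$$

*Step 1: one loop.* Given an admissible pair, take the curve $\gamma$ associated with its direction $v$. Move $(r,s)$ along the polygon

$$(r_0,0)\to(1,0)\to(1,\beta)\to(2,\beta)\to(2,0)\to(1,0).$$

Traverse each side during one fifth of the loop, using a fixed smooth monotone profile that is constant near its endpoints. Divide the loop into $n$ equal time steps, where $n_0\le n\le K$, and apply Proposition 3 with $q=0$ in each step.

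We have $\mu\le C/n$, $nh\le\beta^4$, and $\sum|\Delta s|\le2\beta$. As long as $\|\xi\|\le2\beta^2$, the main terms in (3.6) sum to $O(\beta^5)$ and the remainders to $O(\beta^6)$. By induction, $\xi=\beta^2v+O(\beta^5)$ throughout the loop. Since $\sum\Delta s/r=\beta/2+O(\beta/n)$, equation (3.5) gives

$$\xi_{\rm end}=\beta^2\Big(v+\frac{\beta^3}{16}\nabla F(v)+O(\beta^4)\Big).$$

Write $\xi_{\rm end}=\lambda\beta^2v_+$ with $\lambda>0$ and $\|v_+\|=1$, and let $\nabla_S$ be the gradient on the sphere. Since $\langle\nabla F(v),v\rangle=4F(v)$,

$$\lambda=1+\frac{\beta^3}4F(v)+O(\beta^4),\qquad F(v_+)=F(v)+\frac{\beta^3}{16}\|\nabla_SF(v)\|^2+O(\beta^4).$$

For small $\beta$ we get $\lambda_0\le\lambda\le2$, where $\lambda_0=1+\beta^3F_0/8$.

We also get $v_+\in\mathcal D$. Indeed, $\|\nabla_SF\|$ is bounded below on a fixed band $F_0\le F\le F_0+\delta$, so $F(v_+)>F(v)$ there. Above the band, $F(v_+)\ge F_0+\delta-C\beta^4\ge F_0$. We now fix $\beta$. The pair at the end of the loop is then $\lambda$ times an admissible pair with $r_0=1/\lambda$.

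*Step 2: many loops.* By scale invariance, we can concatenate $J=\lfloor K/(2n_0+2)\rfloor$ loops. Give the $i$th loop from the end at least $n_0+K/(4i^2)$ steps, with $K$ steps in total. This is possible because $J(n_0+1)+K\pi^2/24\le K$.

Rescale the whole construction so that the last loop has scale factor one. The $i$th loop from the end then has scale factor at most $\lambda_0^{1-i}$ and duration at least $T/(4i^2)$. The resulting path $\bar u:[0,T]\to\mathcal M$ is smooth in $\mathcal U$. Its $j$th derivative is bounded by a constant depending on $j$ times

$$\sup_{i\ge1}\lambda_0^{1-i}(4i^2/T)^j,$$

which is finite and independent of $K$.

Extend $\bar u$ by a constant to $t<0$, and set

$$g(t)=\frac{\bar u(t)-\bar u(t-h)}h-A\bar u(t).$$

All derivatives of $g$ are bounded independently of $K$. The values $u_k=\bar u(t_k)$ solve (4.1), and the steps taken above are exactly the steps (2.5). By (3.4), the initial error is at most $2\beta^2\lambda_0^{1-J}$ and the final error is at least $\beta^2$. Since $J$ grows linearly in $K$, the claim follows. ∎

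The tangent spaces along these trajectories have constant dimension and stay close to $Z$. Exponential error growth thus occurs even though no iterate loses a tangent direction.

## 5 Non-uniqueness of OtD dynamics and divergence of DtO schemes

The problem in Proposition 5 changes with $K$, and its initial value is perturbed. We now remove both features by placing infinitely many loops near $t=0$.

### 5.1 An explicit solution and a second trajectory

Let $v_*$ attain the maximum in (3.1). From now on, $\gamma$, $E$, and $\Psi$ belong to $v_*$, and $Q=Q_{v_*}$. The Lagrange condition gives $\nabla F(v_*)=8v_*$. By (3.5), $Q(v_*)=v_*$ and the operator $L=DQ(v_*)-I$ is symmetric. Thus

$$-(v_*+\delta)+Q(v_*+\delta)=L\delta+Q(\delta),\qquad\delta\in Z. \tag{5.1}$$

Define

$$\rho(t)=e^{-t^{-1/3}},\qquad\omega(t)=-\tfrac15t^{-10/3},\qquad r(t)=\frac{\rho(t)}{t^2(2+\cos\omega(t))},\qquad s(t)=t\sin\omega(t),$$

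and

$$U(t)=r(t)\gamma(s(t)),\qquad U(0)=0,\qquad g_0=U'-AU. \tag{5.2}$$

Every derivative of $U$ is bounded by $\rho(t)$ times a power of $1/t$, up to a constant. Hence $U\in C^\infty([0,T];\mathcal U)$, and all its derivatives vanish at zero. We write

$$\nu=\rho'/\rho=\tfrac13t^{-4/3},\qquad\text{so that}\qquad t^3\omega'=2\nu .$$

The next proposition finds a DtO trajectory at distance about $\rho(t)$ from $U$, starting once the grid resolves the oscillations. It allows a perturbation $\eta$ of the source term, which is needed in Section 5.3.

**Proposition 6.** For every sufficiently small $T>0$, there is $h_*>0$ such that the following holds. Let $0<h\le h_*$, $k_*=\lceil h^{-19/20}\rceil$, and $K=\lfloor T/h\rfloor$. Let $g=g_0+\eta$, where

$$\sum_{k=k_*+1}^K\frac{h\,\|\eta(t_k)\|}{t_k^{1/2}\rho(t_k)}\le T. \tag{5.3}$$

Then there is a uniquely determined DtO trajectory $\hat u_{k_*},\dots,\hat u_K$ of the form

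$$\hat u_k=r(t_k)\,\Psi\Big(s(t_k),\frac{\rho(t_k)}{r(t_k)}y_k\Big),\qquad\|y_k-v_*\|\le2t_k^{1/2}. \tag{5.4}$$

*Proof.* *Step 1: the rescaled recursion.* Let $t=t_k$ with $k_*\le k<K$, so that $h\le t^{20}$. On $[t,t+h]$, the functions $\rho$ and $r$ vary by bounded factors. Put $\pi_k=h\|\eta(t_{k+1})\|/\rho(t_{k+1})$.

Consider one DtO step from a point of the form (5.4), assuming only $\|y_k-v_*\|\le1$. This is the step in Proposition 3 with

$$q=hU'(t+h)-U(t+h)+U(t)+h\eta(t+h).$$

The definitions give

$$\|z\|\le6t^2,\qquad|s|\le t,\qquad\mu\le Cht^{-13/3},\qquad\|q\|\le C(rh^2t^{-9}+\rho\pi_k),$$

and

$$s_+-s=ht\omega'\cos\omega+O(h)=O(ht^{-10/3}).$$

The smallness condition of Proposition 3 therefore holds for small $T$. Since $r/\rho\le t^{-2}$, the remainder in (3.6) divided by $\rho$ is $O(ht^{-1/3}+\pi_k)$. The main term divided by $\rho$ is

$$(s_+-s)\,t^2(2+\cos\omega)\,Q(y_k)=h\nu\,(1+4\cos\omega+\cos2\omega)\,Q(y_k)+O(h).$$

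With $\rho(t+h)/\rho(t)=1+h\nu+O(h^2t^{-3})$, we find

$$y_{k+1}=y_k+h\nu\big(-y_k+Q(y_k)\big)+h\nu(4\cos\omega+\cos2\omega)Q(y_k)+O(ht^{-1/3}+\pi_k). \tag{5.5}$$

*Step 2: removing the oscillation.* Let $G(t)=t^3(2\sin\omega+\frac14\sin2\omega)$. Then $G=O(t^3)$, $G''=O(t^{-6})$, and

$$G(t+h)-G(t)=h\nu(4\cos\omega+\cos2\omega)+O(h).$$

Introduce the variable

$$\delta_k=y_k-v_*-G(t_k)Q(y_k).$$

For small $T$, this change of variables is $C^1$-close to a translation on $\|y_k-v_*\|\le1$. It is injective there and has a continuous inverse on $\|\delta_k\|\le\frac12$.

In $\delta_{k+1}-\delta_k$, the increment of $G$ cancels the oscillatory term of (5.5). The additional term $G(t_{k+1})(Q(y_{k+1})-Q(y_k))$ is $O(t^3(h\nu+\pi_k))$. For $\|\delta_k\|\le t_k^{1/2}$, we have $h\nu\|Q(\delta_k)\|\le Cht_k^{-1/3}$, and (5.1) gives

$$\delta_{k+1}=S_k\delta_k+f_k(\delta_k),\qquad S_k=I+h\nu(t_k)L,\qquad\|f_k(\delta_k)\|\le C(ht_k^{-1/3}+\pi_k). \tag{5.6}$$

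Each $f_k$ is continuous.

*Step 3: a boundary value problem.* Split $Z=Z^+\oplus Z^-$ orthogonally into the spectral subspaces of $L$ for its positive and nonpositive eigenvalues. For small $T$, the number $h\nu(t_k)$ is small and $t_k\nu(t_k)$ is large. Hence

$$\|S_k|_{Z^-}\|\le1,\qquad\|(S_k|_{Z^+})^{-1}\|\le(1+h/t_k)^{-1}=t_k/t_{k+1}.$$

On the compact convex set of sequences $(\delta_k)_{k=k_*}^K$ with $\|\delta_k\|\le t_k^{1/2}$, define the continuous map

$$\tilde\delta_k=\sum_{j=k_*}^{k-1}S_{k-1}\cdots S_{j+1}f_j^-(\delta_j)-\sum_{j=k}^{K-1}(S_j\cdots S_k)^{-1}f_j^+(\delta_j),$$

where $f_j^\pm$ are the components in $Z^\pm$. Each operator in these sums has norm at most $(t_k/t_j)^{1/2}$ on its subspace. By (5.3) and (5.6),

$$t_k^{-1/2}\|\tilde\delta_k\|\le C\sum_j\big(ht_j^{-5/6}+t_j^{-1/2}\pi_j\big)\le CT^{1/6}\le1$$

for small $T$. Brouwer's theorem gives a fixed point. It satisfies the recursion (5.6) and hence defines a DtO trajectory. Finally, $\|y_k-v_*\|\le t_k^{1/2}+Ct_k^3\le2t_k^{1/2}$. ∎

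### 5.2 Two solutions of the OtD equation

Letting $h$ tend to zero produces a spurious solution of the continuous dynamics.

**Proposition 7.** Let $\mathcal M$ be a curved cone, let $T$ be sufficiently small, and let $g=g_0$. Besides the exact solution $U$, equation (2.4) has a solution $\hat u\in C^1([0,T];\mathcal U)$ with $\hat u(0)=0$ and

$$\tfrac12\rho(t)\le\|\hat u(t)-U(t)\|\le2\rho(t),\qquad0<t\le T .$$

Both solutions consist of regular points for $t>0$. At $t=0$, their derivatives and the vector to be projected vanish, so (2.4) holds there for any choice of projection.

*Proof.* The function $U$ solves (2.4) because $AU+g_0=U'$ is tangent at $U$.

Take the trajectories of Proposition 6 with $\eta=0$. On each interval $[\tau,T]$ with $\tau>0$, they lie in a compact set of regular points. By (3.3), they satisfy

$$\hat u_{k+1}=\hat u_k+hP_{\hat u_k}(A\hat u_k+g_0(t_k))+O_\tau(h^2).$$

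The Arzelà–Ascoli theorem and a diagonal argument give a sequence $h\to0$ along which their piecewise linear interpolants converge locally uniformly on $(0,T]$. The limit $\hat u$ solves the integral form of (2.4), so it is a smooth solution on $(0,T]$.

The limit inherits the representation (5.4), and the error bounds follow from (3.4). Moreover, $\|\hat u\|_{\mathcal U}\le Cr$, and (2.4) gives $\|\hat u'\|_{\mathcal U}\le Ct^{-5}r$. Both bounds tend to zero as $t\to0$, so $\hat u$ extends to $t=0$ as claimed. ∎

The relative distance between the two solutions is $O(t^2)$, and their tangent spaces both converge to $Z$ as $t\to0$. Prescribing the initial tangent space therefore does not restore uniqueness.

### 5.3 Divergence from the exact initial value

It remains to guide the DtO scheme from zero onto the trajectory of Proposition 6. We do this by changing the velocity of $U$ at early grid points, while keeping the exact solution smooth and in $\mathcal M$.

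**Proposition 8.** Let $\mathcal M$ be a curved cone. For every sufficiently small $T>0$, there are positive constants $h_*,c,C_0,C_1,\dots$ with the following property. For any step sizes with $0<h_1\le h_*$ and $0<h_{n+1}\le h_n^{40}$, there is $g\in C^\infty([0,T];H)$ with $\sup_t\|g^{(j)}(t)\|\le C_j$ for all $j$ such that:

(a) The solution of (2.1) with $u_0=0$ belongs to $C^\infty([0,T];\mathcal U)$, and $u(t)\in\mathcal M$ for all $t$.

(b) For every $n$, the DtO trajectory with step size $h_n$ and $\hat u_0=0$ exists, is uniquely determined, and satisfies

$$\|\hat u_K-u(Kh_n)\|\ge c,\qquad K=\lfloor T/h_n\rfloor .$$

*Proof.* *Step 1: a family of representable solutions.* Let $k_n=\lceil h_n^{-19/20}\rceil$ and $\epsilon_n=h_n^{11}$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=0$ and $\chi'(0)=1$. For vectors $a_{n,k}\in Z$ with

$$\|a_{n,k}\|\le h_n^{-6}, \tag{5.7}$$

to be chosen below, set

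$$\zeta(t)=\sum_{n\ge1}\sum_{k=1}^{k_n}\epsilon_n\chi\Big(\frac{t-kh_n}{\epsilon_n}\Big)a_{n,k},\qquad u(t)=r(t)\Psi(s(t),\zeta(t)),\qquad g=u'-Au,$$

with $u(0)=0$.

The bumps of level $n$ are disjoint and lie in $[h_n/2,\,2h_n^{1/20}]$. For small $h_*$, these intervals are pairwise disjoint and contained in $(0,T/2)$. On the $n$th interval, $\|\zeta^{(j)}\|$ is at most a constant depending on $j$ times $h_n^{5-11j}$, and $h_n^{-1}\le(2/t)^{20}$.

Every derivative of $u$ is therefore bounded in $\mathcal U$ by a constant times $\rho(t)$ times a power of $1/t$. The constant and the power do not depend on the step sizes or on the $a_{n,k}$. This proves (a) and the bounds on $g$ for every choice satisfying (5.7).

At $t=kh_n$ with $1\le k\le k_n$, we have

$$u(t)=U(t),\qquad u'(t)=U'(t)+r(t)E(s(t))a_{n,k}. \tag{5.8}$$

*Step 2: the later steps.* We choose the $a_{n,k}$ by induction on $n$. Suppose that the levels $l<n$ are fixed, and let $h=h_n$. The grid points $t_k$ with $k>k_n$ meet only bumps of levels $l<n$, so $\eta=g-g_0$ is already determined at these points.

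The function $\eta$ vanishes outside the bumps. On a bump of level $l$,

$$\|\eta\|\le Cr\big(\|\zeta'\|+t^{-5}\|\zeta\|\big)\le Crh_l^{-6},\qquad\text{so}\qquad\frac{\|\eta\|}{t^{1/2}\rho}\le Ch_l^{-9}.$$

There are at most $h_l^{-1}$ such bumps. Since $h\le\epsilon_l$, each contains at most $3\epsilon_l/h$ grid points. The sum in (5.3) is thus at most

$$C\sum_{l<n}h_l^{-10}\epsilon_l=C\sum_{l<n}h_l\le T$$

for small $h_*$. Proposition 6 provides a trajectory $\hat u_{k_n},\dots,\hat u_K$. Since $t_K\ge T/2$, we have $u(t_K)=U(t_K)$, and (3.4) and (5.4) give

$$\|\hat u_K-u(t_K)\|\ge\tfrac12\rho(T/2)=:c .$$

*Step 3: the early steps.* Define $\hat u_k=U(t_k)$ for $0\le k<k_n$. In particular, $\hat u_0=0$. For each $1\le k\le k_n$, we choose $a_{n,k}$ so that $\hat u_k$ is the unique global minimizer in the step from $\hat u_{k-1}$.

Abbreviate

$$r=r(t_k),\qquad Y=T_{U(t_k)}\mathcal M,\qquad W=(I-hA)T_{\hat u_k}\mathcal M .$$

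By (5.8), the vector $\alpha=hu'(t_k)$ ranges over all of $Y$ as $a_{n,k}$ ranges over $Z$. The residual of $\hat u_k$ in this step is $b_0-\alpha$, where

$$b_0=\hat u_k-\hat u_{k-1}-hA\big(\hat u_k-U(t_k)\big).$$

We have $\|\hat u_k-U(t_k)\|_{\mathcal U}\le Crt_k^2$. For small $T$, the function $\rho(t)/t^2$ is increasing, so $r(t_{k-1})\le3r$, where we set $r(0)=0$. Since $|s|\le t_k$ at both times, $b_0$ lies within $Crt_k$ of the vector $(r-r(t_{k-1}))\gamma(s(t_k))\in Y$. Hence

$$\|b_0\|\le Cr,\qquad\operatorname{dist}(b_0,Y)\le Crt_k .$$

The orthogonal projections onto $Y$ and $W$ both differ from $P_w$ by $O(t_k)$. For small $T$, the restriction $P_W|_Y:Y\to W$ is therefore invertible, and $\Lambda=(P_W|_Y)^{-1}P_W$ is a projection onto $Y$ of norm at most two. Choose $\alpha=\Lambda b_0$. Then

$$b_0-\alpha\perp W,\qquad\|b_0-\alpha\|\le3\operatorname{dist}(b_0,Y)\le Crt_k .$$

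The datum of the step is $b=(I-hA)\hat u_k-(b_0-\alpha)$, so $\|b/r-w\|\le Ct_k\le c_0$. The point $\hat u_k/r$ lies in $V$ and satisfies (3.2) for $b/r$. By Proposition 2, $\hat u_k$ is the unique global minimizer.

Finally, (5.8) and $t_k\ge h$ give

$$\|a_{n,k}\|\le\frac{\|\alpha\|}{hr}+\frac{\|U'(t_k)\|}r\le C(h^{-1}+t_k^{-5})\le h^{-6}$$

for small $h_*$. This verifies (5.7). Bumps of levels above $n$ lie in $(0,h_n)$ and do not affect this grid, which completes the induction. ∎

Every sequence of step sizes tending to zero has a subsequence to which Proposition 8 applies. Also, $h_1$ is arbitrary in $(0,h_*]$. The worst-case error over one bounded family of smooth, exactly representable problems is therefore at least $c$ at every small step size.

## 6 Further discussion

We compare with linear parametrizations and describe the limits of the construction.

### 6.1 Linear parametrizations and a posteriori bounds

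Suppose that $\mathcal M$ is a finite-dimensional subspace and that $u(t)\in\mathcal M$. Let $e_k=\hat u_k-u(t_k)$, and let $\tau_k=u(t_{k+1})-u(t_k)-hu'(t_{k+1})$. Then $(I-hA)e_{k+1}$ is the orthogonal projection of $e_k-\tau_k$ onto $(I-hA)\mathcal M$. Consequently,

$$\|e_K\|\le\|e_0\|+\tfrac12Th\max_t\|u''(t)\| .$$

By Proposition 8, no estimate of this kind holds on a curved cone, with any rate and with any constant depending on the problem.

The a posteriori bounds of [1, 2] remain valid in our examples. In Proposition 8, the initial error is zero and the truncation errors sum to $O(h)$. These bounds therefore show that the globally minimal residuals sum to at least $c-O(h)$, although every best-approximation error is zero. Monitoring the residuals detects the failure, but better optimization cannot remove it.

When $A=0$, the divergence also holds for the explicit Euler DtO scheme. Since $g(0)=0$, its iterates are those of (2.5) delayed by one step.

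### 6.2 Scope of the results

Our results are worst-case statements. The source terms are designed for the parametrization, the constants $T$ and $c$ may be very small, and we do not claim that divergence is generic. For a single problem, we prove divergence only along rapidly decreasing step sizes.

The examples start at or near the vertex of the cone, where the curvature is unbounded, so they are consistent with [6, 7]. In Section 5, the solution is smooth as a function, but its shape coordinate $s(t)$ is not differentiable at $t=0$. Proposition 7 thus concerns the function-space equation. It makes no claim about the $C^1$ parameter trajectories assumed in [1].

Proposition 1 does not cover ReLU networks or sine networks with unbounded frequencies. We also do not treat regularized schemes or schemes that enlarge the parametrization over time.

## 7 Conclusions

On every curved cone, exact representability, smooth data, and global optimization together do not guarantee convergence of the implicit Euler DtO scheme. The same geometry makes the OtD equation non-unique at zero and forces exponential worst-case growth of initial errors. For networks with a linear output layer and the analytic activations considered here, no width or depth avoids these effects. An a priori theory must therefore restrict the solution beyond smoothness and approximability, or modify the scheme.

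Three questions remain open: the exact base of the exponential growth for a given architecture, whether on every curved cone one problem can fail at all small step sizes, and whether divergence on every curved cone persists for solutions that are analytic in time.
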